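# VI-constrained hemivariational inequalities: a short convergence proof for the inexact prox-Tikhonov algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Facchinei, Pang, Scutari and Lampariello on the inexact prox-Tikhonov algorithm for a hemivariational inequality over the solution set of a monotone variational inequality in $\mathbb R^n$. The data are continuous, the upper level consists of a monotone plus map and a convex function, and the solution set is nonempty and bounded. The regularization parameters $\varepsilon_k>0$ tend to zero and have infinite sum, and the errors are $o(\varepsilon_k)$. One compactness argument shows that each closed $r$-neighborhood of the solution set is sent by an exact step, for small $\varepsilon_k$, inside itself with a margin proportional to $\varepsilon_k$. The triangle inequality then shows that the distance from the iterates to the solution set tends to zero. The Lipschitz assumptions and the other boundedness assumptions of the original theorem are not needed.

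**Keywords** Hemivariational inequality · Hierarchical optimization · Proximal point method · Tikhonov regularization · Paramonotonicity

**Mathematics Subject Classification** 90C33 · 65K15 · 47H05

## 1 Introduction

Given a closed convex set $K\subseteq\mathbb R^n$ and a monotone map $F:K\to\mathbb R^n$, the variational inequality VI $(K,F)$ has the solution set

$$X\triangleq\{x\in K \mid F(x)^T(y-x)\ge 0,\ \forall y\in K\}.$$

This set often has many elements, and a second problem is used to choose among them. In the VI-constrained hemivariational inequality, or VI-C HVI $(K,F,\Phi,h)$, the choice is made by a map $\Phi:K\to\mathbb R^n$ and a convex function $h:K\to\mathbb R$. One seeks $x\in X$ such that

$$\Phi(x)^T(y-x)+h(y)-h(x)\ge 0,\qquad \forall y\in X. \tag{1}$$

We write $S$ for the set of these solutions and $d(x)$ for the Euclidean distance from $x$ to $S$.

Facchinei, Pang, Scutari and Lampariello [6] solve (1) by proximal steps in which the upper level has a vanishing weight $\varepsilon_k$ and an error $e_k$ is allowed. Their main convergence result [6, Theorem 2] says that the iterates $x_k$ are bounded and have all their limit points in $S$. Its proof carries the errors through an estimate for $d(x_k)^2$ by means of Lipschitz constants. It then separates three cases according to the signs of the terms in that estimate. Each case has its own argument for boundedness and its own choice of subsequence.

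We study a single exact step on a fixed compact neighborhood of $S$ instead. Under assumptions (A)–(E) below, and with $S$ nonempty and bounded, this gives for every $r>0$ a constant $c>0$ such that

$$d(x_{k+1})\le\max\{d(x_k),r\}-c\,\varepsilon_k+e_k\qquad\text{whenever }\varepsilon_k\le c. \tag{2}$$

If $\varepsilon_k\to0$, $\sum_k\varepsilon_k=\infty$ and $e_k/\varepsilon_k\to0$, the theorem can be read off from (2). The approach has two advantages.

- The proof has no case analysis, no preliminary bound on the iterates and no auxiliary lemma on real sequences. The errors enter through one triangle inequality.
- It gives a stronger statement. In [6], an auxiliary set $L$ must be bounded. Unless the steps are eventually exact, $K$ must also be bounded and $F$, $\Phi$, $h$ must be Lipschitz. We use none of these conditions.

Section 2 lists the assumptions and discusses earlier work. Section 3 contains the algorithm and the proof, and Sect. 4 concludes.

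## 2 Background results and related works

**Definition 1** A map $G:K\to\mathbb R^n$ is *monotone* if $[G(x)-G(y)]^T(x-y)\ge0$ for all $x,y\in K$. It is *monotone plus*, or *paramonotone*, if moreover equality holds only when $G(x)=G(y)$.

We keep the standing assumptions of [6], with their labels:

- (A) $K\subseteq\mathbb R^n$ is closed and convex;
- (B) $F$ is continuous and monotone on $K$;
- (C) $X\neq\emptyset$;
- (D) $\Phi$ is continuous and monotone plus on $K$;
- (E) $h$ is continuous and convex on $K$.

Only the following two textbook facts are used without proof.

**Proposition 1** *Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:K\to\mathbb R$ be continuous and convex.*

*(a) If $G:K\to\mathbb R^n$ is continuous and monotone, $\alpha>0$ and $x\in\mathbb R^n$, then some $z\in K$ satisfies*
$$[G(z)+\alpha(z-x)]^T(y-z)+f(y)-f(z)\ge0,\qquad\forall y\in K.$$

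*(b) There are $q\in K$ and $\xi\in\mathbb R^n$ such that $f(y)\ge f(q)+\xi^T(y-q)$ for all $y\in K$.*

Part (a) is Minty's theorem for the maximal monotone map $G+N_K+\partial f$, where $N_K$ is the normal cone and $f$ is extended by $+\infty$; see [14, Chapter 12]. As in [6], it serves only to make the subproblems solvable. Part (b) holds at every relative interior point $q$ of $K$ [12, Theorem 23.4].

The closest earlier work is [6] itself, whose technique is influenced by Cabot's analysis of hierarchical minimization [3]. When the upper level is a convex minimization problem, related convergence theorems are due to Solodov [16], Scutari et al. [15], Dempe et al. [5] and Latafat et al. [9]. For upper levels that are merely monotone, [1, 4, 8] obtain convergence or gap estimates for averaged iterates under other hypotheses. We know of no earlier proof of [6, Theorem 2] in its full generality besides the original one.

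Several ingredients of our proof are borrowed. The first inequality in (6) is the usual proximal estimate, also used in [6, (26)]. The way the plus property identifies a solution goes back to Bruck [2]; see also [7] and [6, Lemma 5]. Treating errors by nonexpansiveness and the triangle inequality is familiar from Rockafellar [13].

Two further ideas are close in spirit. Ogura and Yamada [11] treated paramonotone Lipschitz VIs over bounded fixed point sets in finite dimensions, and their quasi-shrinking maps [17] reduce the distance to the fixed point set uniformly outside each neighborhood of it. Passing to the limit along steps that fail to make progress is the idea behind Maingé's lemma [10]. What we add is Lemma 2, with its margin linear in $\varepsilon$, and the observation that nonexpansiveness turns this local statement into the global estimate (2).

## 3 The algorithm and its convergence

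For $z,y\in K$, put

$$g(z,y)\triangleq\Phi(z)^T(z-y)+h(z)-h(y).$$

Then $g$ is continuous, $S=\{p\in X\mid g(p,y)\le0,\ \forall y\in X\}$, and

$$g(z,y)+g(y,z)=[\Phi(z)-\Phi(y)]^T(z-y)\ge0. \tag{3}$$

Fix $\alpha>0$. For $x\in\mathbb R^n$ and $\varepsilon>0$, the subproblem of [6, (20)] asks for $z\in K$ such that

$$F(z)^T(z-y)+\varepsilon\,g(z,y)\le\alpha\,(x-z)^T(z-y),\qquad\forall y\in K. \tag{4}$$

Lemma 1 below shows that it has exactly one solution, which we call $T_\varepsilon(x)$.

---

**Algorithm 1: Inexact prox-Tikhonov algorithm [6]**

- (S.0) Take $x_0\in K$ and sequences $\varepsilon_k>0$, $e_k\ge0$ that tend to zero. Put $k=0$.
- (S.1) Stop if $x_k\in S$.
- (S.2) Choose $x_{k+1}\in K$ with $\|x_{k+1}-T_{\varepsilon_k}(x_k)\|\le e_k$.
- (S.3) Increase $k$ by one and go to (S.1).

---

We make one more assumption on the problem:

- (F′) $S$ is nonempty and bounded.

The sets $X$ and $S$ are closed by continuity, so $S$ is then compact. Assumption (F) of [6] consists of (F′) and the boundedness of

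$$L\triangleq\{z\in K\mid g(z,p)<0\text{ for some }p\in S\}.$$

*Example 1* Let $K=\mathbb R^2$, $F(s,t)=(s^3,0)$, $\Phi\equiv0$ and $h(s,t)=s+|t|$. Then $X=\{0\}\times\mathbb R$ and $S=\{(0,0)\}$, so (A)–(E) and (F′) hold. Both $K$ and $L=\{(s,t)\mid s+|t|<0\}$ are unbounded, and $F$ is not Lipschitz. This problem is covered by Theorem 1 below but not by [6, Theorem 2].

The conditions on the parameters are those of [6]:

- (C1) $\sum_{k}\varepsilon_k=\infty$;
- (C2) $e_k/\varepsilon_k\to0$.

The first lemma records standard properties of a resolvent.

**Lemma 1** *Under (A)–(E), problem (4) has a unique solution $T_\varepsilon(x)$, and*
$$\|T_\varepsilon(x)-T_\varepsilon(x')\|\le\|x-x'\|,\qquad\forall x,x'\in\mathbb R^n.$$
*Moreover, $T_\varepsilon(x)$ stays bounded when $x$ and $\varepsilon$ do.*

*Proof* A solution exists by Proposition 1(a). Let $z$ and $z'$ solve (4) for $x$ and $x'$. Test each inequality at the other solution and add. By (3) and the monotonicity of $F$, we get $\|z-z'\|^2\le(x-x')^T(z-z')$. This gives uniqueness and nonexpansiveness.

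Take $q,\xi$ from Proposition 1(b) for $f=h$, so that $g(q,y)\le[\Phi(q)+\xi]^T(q-y)$ on $K$. Then $q$ solves (4) for the point $q_\varepsilon\triangleq q+\alpha^{-1}[F(q)+\varepsilon(\Phi(q)+\xi)]$. Hence $\|T_\varepsilon(x)-q\|\le\|x-q_\varepsilon\|$, which proves the last claim. $\square$

The second lemma is the core of the argument.

**Lemma 2** *Assume (A)–(E) and (F′). For every $r>0$ there is $c>0$ such that*

$$d(T_\varepsilon(u))\le r-c\,\varepsilon\qquad\text{whenever } u\in\mathbb R^n,\ d(u)\le r,\ 0<\varepsilon\le c .$$

*Proof* Otherwise $c=1/j$ fails for each $j\ge1$. So there are $u_j$ and $t_j\in(0,1/j]$ such that, with $z_j\triangleq T_{t_j}(u_j)$,

$$d(u_j)\le r,\qquad d(z_j)>r-t_j/j. \tag{5}$$

Let $p_j$ be a point of $S$ nearest to $u_j$. By (F′) and Lemma 1, the sequences $\{u_j\}$, $\{p_j\}$ and $\{z_j\}$ are bounded. Along a subsequence, on which all limits below are taken, $p_j\to p\in S$ and $z_j\to z\in K$. By (5), $d(z)\ge r$. We reach a contradiction by showing that $z\in S$.

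Since $p_j\in X$, monotonicity gives $F(z_j)^T(z_j-p_j)\ge F(p_j)^T(z_j-p_j)\ge0$. Thus (4) with $y=p_j$ yields $t_j\,g(z_j,p_j)\le\alpha(u_j-z_j)^T(z_j-p_j)$. Expanding the squares and using (5), we obtain

$$
\begin{aligned}
\|u_j-z_j\|^2+\frac{2t_j}{\alpha}\,g(z_j,p_j)
&\le\|u_j-p_j\|^2-\|z_j-p_j\|^2\\
&\le r^2-d(z_j)^2\le 2r\,\bigl(r-d(z_j)\bigr)\le\frac{2r\,t_j}{j}.
\end{aligned}\tag{6}
$$

We use (6) twice. First, $t_j\to0$ and $g(z_j,p_j)\to g(z,p)$, so $u_j-z_j\to0$. Passing to the limit in (4) for each fixed $y\in K$ gives $F(z)^T(z-y)\le0$, that is, $z\in X$. Second, dropping the first term of (6) gives $g(z_j,p_j)\le\alpha r/j$, so $g(z,p)\le0$.

As $p\in S$ and $z\in X$, also $g(p,z)\le0$. Equality therefore holds in (3) for the pair $z,p$, and the plus property gives $\Phi(z)=\Phi(p)$. Consequently

$$g(z,y)=g(z,p)+g(p,y)\le0,\qquad\forall y\in X,$$

which means that $z\in S$. $\square$

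We can now prove the main result, which contains [6, Theorem 2].

**Theorem 1** *Assume (A)–(E), (F′), (C1) and (C2). Then Algorithm 1 is well defined, and either it stops at a point of $S$ or $d(x_k)\to0$. In particular, the sequence $\{x_k\}$ is bounded and all its limit points solve the VI-C HVI $(K,F,\Phi,h)$.*

*Proof* By Lemma 1, step (S.2) can always be carried out. Suppose the algorithm does not stop. Fix $r>0$, take $c$ from Lemma 2, and choose $k_0$ so that $\varepsilon_k\le c$ and $e_k\le c\,\varepsilon_k/2$ for all $k\ge k_0$.

Let $k\ge k_0$. Move from $x_k$ toward a nearest point of $S$ by the distance $\max\{d(x_k)-r,0\}$. The point $u$ so reached has $d(u)\le r$. The triangle inequality and Lemmas 1 and 2 give

$$
\begin{aligned}
d(x_{k+1})&\le e_k+\|T_{\varepsilon_k}(x_k)-T_{\varepsilon_k}(u)\|+d(T_{\varepsilon_k}(u))\\
&\le e_k+\max\{d(x_k)-r,0\}+r-c\,\varepsilon_k\\
&\le\max\{d(x_k),r\}-\tfrac{c}{2}\,\varepsilon_k .
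\end{aligned}\tag{7}
$$

As long as $d(x_k)>r$, the distance drops by at least $c\,\varepsilon_k/2$ per step. By (C1), $d(x_k)\le r$ for some $k\ge k_0$. By (7), the same bound holds at all later indices. Since $r$ was arbitrary, $d(x_k)\to0$. The remaining assertions follow because $S$ is compact. $\square$

The next two remarks cover the variants mentioned in [6, Remark 4]. They are not needed for Theorem 1.

*Remark 1* The parameter $\alpha$ may vary with $k$ in a compact interval $I\subset(0,\infty)$. The bound in Lemma 1 is uniform over $I$. If the $j$-th counterexample in the proof of Lemma 2 is allowed its own $\alpha_j\in I$, the same proof gives one constant $c$ for all $\alpha\in I$.

*Remark 2* Let $h\equiv0$, and let the continuous map $\Phi$ be only pseudo monotone plus. This means that $\Phi(p)^T(z-p)\ge0$ implies $\Phi(z)^T(z-p)\ge0$, with equality in the latter only if $\Phi(z)=\Phi(p)$. Lemma 1 is then unavailable. Assume that each subproblem has a solution $\bar x_{k+1}$, which is used in (S.2). Assume also, as in [6], that $K$ is bounded, or that $L$ is bounded and $e_k=0$ eventually. With the other hypotheses of Theorem 1 unchanged, we still have $d(x_k)\to0$.

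Indeed, the first inequality in (6) holds for any exact step and shows that such a step can increase $d$ only by landing in $L$. So $\{x_k\}$ and $\{\bar x_k\}$ are bounded under either assumption. If (2) failed for every $c=1/j$, the failing steps $(u_j,z_j)=(x_{k_j},\bar x_{k_j+1})$ would satisfy (5) with $t_j=\varepsilon_{k_j}$ and with $r$ replaced by the bounded numbers $\max\{d(u_j),r\}$. The proof of Lemma 2 then gives the same contradiction, since $g(p,z)\le0$ and $g(z,p)\le0$ still force $\Phi(z)=\Phi(p)$. Thus (2) holds, and we conclude as before.

## 4 Conclusions

Under (A)–(E), a nonempty bounded solution set and conditions (C1)–(C2) suffice for the inexact prox-Tikhonov iterates to approach the solution set. The proof also explains the two conditions on the parameters. Away from $S$, an exact step gains a distance at least proportional to $\varepsilon_k$. Condition (C2) keeps the error below this gain, and (C1) makes the total gain infinite. As in [6], we obtain neither a rate nor convergence of the whole sequence to a single point when $S$ has several elements.
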